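# Optimal Graph Recovery in the Cyclically Monotone Copula Graphical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cyclically monotone copula Gaussian graphical model, each of $p$ nodes carries a $d$-dimensional vector that becomes Gaussian after an unknown optimal transport map. We ask how weak the edges can be if the graph is to be recovered from $n$ observations. We fix $d$, a degree bound $s\ge2$ and a bound on the condition number, and state rates up to arbitrarily small powers of $n$.

Suppose the marginal densities are bounded above and below on one known cube. If the transport maps have bounded Sobolev $H^1$ norm there, the minimax edge strength is
$$\sqrt{\log p/n}+(\log p/n^2)^{2/(d+4)}.$$
If no regularity of the maps is assumed but the marginals have a bounded exponential moment, strength $\sqrt{\log p/n}+(\log p/n^3)^{1/(d+2)}$ suffices, which is optimal for $d\le4$. If the density bounds are dropped, no estimator is uniformly consistent for $d\ge2$.

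## 1 Introduction

An undirected graphical model records which pairs of variables remain dependent given all the others. For Gaussian data, a graph of bounded degree can be recovered once its edges have strength of order $\sqrt{\log p/n}$, and weaker edges cannot be found (Wang, Wainwright and Ramchandran, 2010). The copula model of Liu, Lafferty and Wasserman (2009) allows an unknown monotone transformation of each variable. Liu et al. (2012) and Xue and Zou (2012) showed that rank correlations retain the Gaussian rate for all continuous marginals.

When each node carries $d$ attributes (Kolar, Liu and Xing, 2014), the natural substitute for a monotone transformation is an optimal transport map. Zhang, Li and Xue (2024) introduced the resulting cyclically monotone copula Gaussian graphical model (CMC-GGM). Related models appear in Bryan, Niles-Weed and Hoff (2022) and Fan and Henry (2023). The CMC-GGM admits arbitrary absolutely continuous marginals. Its theory, however, assumes globally bi-Lipschitz transport maps and gives an error of order $n^{-1/\max(4,d)}$, up to logarithms. This leaves open what the vector marginals really cost, and how arbitrary they can be.

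We study these questions for well-conditioned models of bounded degree. When $\log p=n^{o(1)}$, our results give the following critical edge strengths, up to factors $n^{o(1)}$.

| Assumptions on each node | $2\le d\le4$ | $d\ge5$ |
|---|---|---|
| Density bounds and an $H^1$ bound on the map, on one known cube | $n^{-1/2}$ | $n^{-4/(d+4)}$ |
| Density bounds on one known cube, exponential moment | $n^{-1/2}$ | between $n^{-4/(d+4)}$ and $n^{-3/(d+2)}$ |
| Exponential moment only | no uniform recovery | no uniform recovery |

For $d\ge5$, both upper bounds are faster than $n^{-2/d}$, the rate for empirical transport costs and potentials (Chizat et al., 2020; González-Sanz, Mordant and Sheng, 2026).

The exponent $4/(d+4)$ is known from variance estimation in Lipschitz regression, where it is attained by comparing observations with nearly equal covariates (Robins et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). We borrow this use of close pairs. Conditioning on $m$ nodes would seem to require pairs that are close in $md$ dimensions. Instead, we use the close pairs of each node separately to learn weights that reproduce the effect of matching, and then multiply the weights. When the maps are not regular, convexity lets us identify from the data where close pairs can be trusted.

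Our lower bound follows Shen et al. (2020) and Aronow and Lopatto (2026) in matching moments and factorizing the likelihood over clusters of nearby observations. As in the latter paper, signed corrections are absorbed into a common prior. In regression, the design density and the regression function can be perturbed separately. Here one convex potential determines both through the Monge–Ampère equation, and a new construction is needed.

Section 2 defines the model and Section 3 the estimator. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 The Model

Let $X=(X_1,\dots,X_p)$, $p\ge3$, where $X_j\in\mathbb R^d$ has an absolutely continuous law $P_j$. Let $T_j=\nabla\varphi_j$ be the gradient of a convex function that pushes $P_j$ to $N(0,I)$. It exists, is unique almost everywhere, and is one-to-one off a null set (McCann, 1995). The CMC-GGM assumes that $Z=(T_j(X_j))_{j\le p}$ is $N(0,\Sigma)$. Its edge set is $E=\{(j,k):j\ne k,\ \Theta_{jk}\ne0\}$, where $\Theta_{jk}$ are the $d\times d$ blocks of $\Theta=\Sigma^{-1}$.

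Fix $d$, $s\ge2$ and $\kappa>1$. Let $\mathcal M(\beta)$ be the set of such models with maximum degree at most $s$, eigenvalues of $\Sigma$ in $[1/\kappa,\kappa]$, and $\|\Theta_{jk}\|_F\ge\beta$ on every edge.

Put $B=[-\frac12,\frac12]^d$, and write $tK$ for the concentric $t$-fold dilate of a cube $K$. For a constant $\rho$, we consider the following conditions, each imposed on all nodes.

- **(B1)** The density of $X_j$ lies between $1/\rho$ and $\rho$ on $6B$.
- **(B2)** $T_j\in H^1(2B)$ and $\int_{2B}\|DT_j\|^2\le\rho$.
- **(B3)** $\mathbb E\exp(|X_j|/\rho)\le2$.

Any known cube can play the role of $B$ after a translation and a change of scale. Conditions (B1) and (B2) place no restriction on the marginals outside $6B$. The bi-Lipschitz assumptions (A1) and (A2) of Zhang, Li and Xue (2024), together with a bound on $|T_j(0)|$, imply all three conditions.

Constants $c,C$ and the phrase "$n$ large" may depend on the fixed parameters, but never on $p$.

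### 2.2 Oscillation of Cyclically Monotone Maps

Let $\operatorname{osc}(\nabla\varphi;K)$ be the diameter of the set of subgradients of $\varphi$ at points of the closed cube $K$. We use two standard consequences of convexity.

**Lemma 1.** *Let $K$ have side $H$, and let $\varphi$ be convex and finite in the interior of the cubes below.*

*(a) For every vector $a$ and every subgradient $\xi$ at a point of $K$, we have $|\xi-a|\le CH^{-d}\int_{2K}|\nabla\varphi-a|$.*

*(b) If $K$ is divided into cubes $K'$ of side $h$, then*
$$\sum_{K'}h^d\operatorname{osc}(\nabla\varphi;K')\le ChH^{d-1}\operatorname{osc}(\nabla\varphi;3K).$$

Under (B1), part (a) with $a=0$ gives $|T_j|\le C$ on $3B$.

## 3 Estimation

Fix $\gamma\in(0,1)$. All side lengths below are powers of two. Divide $B$ into *cells* of side $b\asymp n^{-\gamma_0}$, where $\gamma_0$ is a small multiple of $\gamma$ depending on $d$ and $s$.

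### 3.1 Matching on One Node

For each node $l$, take a family $\mathcal K_l$ of grid cubes in $B$ of side $h\le n^{-1/d}$. In every cube of $\mathcal K_l$ that contains at least two of $X_l^1,\dots,X_l^n$, match the two observations with the smallest indices.

Fix distinct nodes $j,k$ and a set $S$ of at most $2s-1$ other nodes. Put $U=\{j,k\}\cup S$. We form two arrays of frequencies.

- For a tuple of cells $A=(A_l)_{l\in U}$, let $\hat\pi(A)$ be $b^{-d|U|}$ times the fraction of observations with $X_U\in A$.
- For $l\in S$ and tuples $A,A'$ indexed by $U\setminus\{l\}$, let $\hat\nu_l(A,A')$ be $b^{-2d(|U|-1)}$ times the fraction of pairs matched on $l$ whose two members fall in $A$ and $A'$, respectively. Set it to zero if there are no pairs.

Let $\hat Q_l$ solve the linear program
$$\min_{\|Q\|_1\le1/b}\ \max_{A,A'}\Big|\sum_{A_l,A_l'}Q(A_l,A_l')\,\hat\pi(A_l,A)\,\hat\pi(A_l',A')-\hat\nu_l(A,A')\Big|.\tag{1}$$
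Thus $\hat Q_l$ weights pairs of coarse cells so as to imitate fine matching on node $l$.

### 3.2 Estimation of the Graph

For arrays $Q_l$ indexed by pairs of cells, put
$$\hat\Gamma\big((Q_l)_{l\in U}\big)=\sum_{A,A'}\hat\pi(A)\hat\pi(A')\prod_{l\in U}Q_l(A_l,A_l').$$
A *contrast* is an array equal to $1$ at one pair of distinct cells, $-1$ at the reversed pair, and $0$ elsewhere. Define
$$\hat\tau(j,k\mid S)=\max_{\text{contrasts }Q_j,Q_k}\big|\hat\Gamma\big(Q_j,Q_k,(\hat Q_l)_{l\in S}\big)\big|.$$
We search over neighborhoods in the manner of Bresler, Mossel and Sly (2013). Given a threshold $\lambda$, include $(j,k)$ in $\hat E$ if
$$\min_{|S_0|\le s}\ \max_{S\supseteq S_0,\ |S|\le2s-1}\hat\tau(j,k\mid S)>\lambda,$$
where both sets avoid $j$ and $k$.

### 3.3 Choosing Where to Match

Under (B2), we let $\mathcal K_l$ contain all cubes of side $h$ in $B$.

Without (B2), we choose $\mathcal K_l$ from a separate half of the sample. Put $R=\log^2n$ and $M=R\log^2n$. Let $\mathcal F$ be the set of convex $R$-Lipschitz functions on $[-R,R]^d$ that vanish at zero, and take conjugates $\psi^*$ over this cube. Let $\bar X_l$ be the projection of $X_l$ onto the cube. Let $\hat\psi$ minimize, over $\mathcal F$, the sample mean of $\psi(\bar X_l)$ plus $\int\psi^*\,dN(0,I)$.

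Divide $B$ into cubes of side $H\ge h$. Call such a cube $K$, with center $x_K$, *regular* if some subgradient $a_K$ of $\hat\psi$ at $x_K$ satisfies
$$\hat\psi(x_K+y)\le\hat\psi(x_K)+a_K\cdot y+M(|y|^2+H^2)\qquad(|y|\le1).\tag{2}$$
Let $\mathcal K_l$ consist of the cubes of side $h$ inside regular cubes.

## 4 Consistency and Convergence Rate

The first result reduces graph recovery to the quality of matching on single nodes.

**Proposition 1.** *Consider a model in $\mathcal M(\beta)$ satisfying (B1). Suppose each $\mathcal K_l$ is independent of the sample, covers at least half of $B$, and satisfies*
$$\sum_{K\in\mathcal K_l}h^d\operatorname{osc}(T_l;K)^2\le\omega.$$
*Put $\varepsilon=\omega+\sqrt{\log p/(n^2h^d)}$ and $\lambda=n^{\gamma/2}\varepsilon$. If $n^\gamma\varepsilon\le\beta\le1$ and $n$ is large, then $\mathbb P(\hat E\ne E)\le1/(np)$.*

Define
$$\beta_1=\sqrt{\frac{\log p}{n}}+\Big(\frac{\log p}{n^2}\Big)^{2/(d+4)},\qquad \beta_2=\sqrt{\frac{\log p}{n}}+\Big(\frac{\log p}{n^3}\Big)^{1/(d+2)}.$$

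**Theorem 1.** *Fix $\gamma\in(0,1)$. If $n^\gamma\beta_1\le\beta\le1$ and $n$ is large, a suitably tuned $\hat E$ satisfies $\mathbb P(\hat E\ne E)\le C/(np)$ for all models in $\mathcal M(\beta)$ satisfying (B1) and (B2).*

**Theorem 2.** *Fix $\gamma\in(0,1)$. If $n^\gamma\beta_2\le\beta\le1$ and $n$ is large, a suitably tuned $\hat E$ satisfies $\mathbb P(\hat E\ne E)\le C/(np)$ for all models in $\mathcal M(\beta)$ satisfying (B1) and (B3).*

The tuning depends only on $n,p,d,s,\gamma$. Theorem 2 assumes nothing about the transport maps. Both rates have the Gaussian order $\sqrt{\log p/n}$ when $\log p\ge n^{1-4/d}$, and in particular whenever $d\le4$.

## 5 Lower Bounds

We perturb the identity map by the gradient of a random function $\chi$. Write
$$f=\det(I+D^2\chi),\qquad w=\nabla\chi,\qquad\mathcal D=\tfrac12(\partial_1^2-\partial_2^2).$$
The next result changes the law of $w$ at a single point by a step of the formal heat flow $e^{\epsilon\mathcal D}$. It nearly preserves the moments that involve $w$ at most linearly.

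**Proposition 2.** *Let $d\ge2$. Fix integers $k_0,L,M\ge2$ and $\delta>0$. There are $R,C,c>0$ such that, for every $0<\epsilon\le c$ and every matrix $A$ with $\|A-I\|\le c\epsilon$, there are stationary random functions $\chi^0,\chi^1$ with the following properties. Their derivatives of orders one to three are bounded by $\delta$. Their restrictions to sets at mutual distances greater than $R$ are independent. Writing $\mathbb E^i$ for expectation under $\chi^i$:*

*(a) If $k\le k_0$ and $\Phi=\prod_{i=1}^kf(u_i)$ or $\Phi=w_a(u_0)\prod_{i=1}^kf(u_i)$, for any points $u_i$ and coordinate $a$, then*
$$|\mathbb E^1\Phi-\mathbb E^0\Phi|\le C(\epsilon^{M+1}+\|A-I\|).$$

*(b) If $q$ is a monomial of degree at most $L$ and $f,w$ are evaluated at one point, then*
$$\big|\mathbb E^1[f\,q(A^{-1}w)]-\mathbb E^0[f\,(e^{\epsilon\mathcal D}q)(w)]\big|\le C\epsilon^{M+1}.$$

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\delta>0$. Let $n$ be large, $3\le p\le e^n$ and $\beta\le n^{-\gamma}\beta_1$. Every graph estimator errs with probability at least $1/4$ at some model in $\mathcal M(\beta)$ whose maps are smooth and satisfy $\sup_x\|DT_j(x)-I\|\le\delta$ and $|T_j(0)|\le\delta$.*

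For small $\delta$, these models satisfy (A1) and (A2). They also satisfy (B1)–(B3) once $\rho$ exceeds a constant $\rho_0(d)$. Combining the three theorems gives the following.

**Corollary 1.** *Let $\rho\ge\rho_0(d)$, $\log p=n^{o(1)}$ and $\beta=n^{-a}$ with $a>0$. Over the models in $\mathcal M(\beta)$ satisfying (B1) and (B2), uniformly consistent recovery is possible if $a<\min\{1/2,4/(d+4)\}$. It is impossible if $a$ exceeds this value. For $d\le4$, the same holds with (B3) in place of (B2).*

Finally, (B1) cannot simply be removed, in contrast with the case $d=1$. The result is in the spirit of Shah and Peters (2020).

**Proposition 3.** *Let $d\ge2$, $p=3$ and $\rho\ge\rho_0(d)$. There is $\beta>0$ such that, for every $n$, every estimator has worst-case error probability at least $1/2$ over the models in $\mathcal M(\beta)$ satisfying (B3).*

## 6 Conclusion

We have determined the minimax exponent for bounded-degree graph recovery in the CMC-GGM under local density and $H^1$ bounds. For $d\le4$, an exponential moment can replace all regularity of the maps. For $d\ge5$, the exact exponent under (B1) and (B3) alone remains open. We have not removed the factors $n^{\pm\gamma}$ or treated growing degrees. The estimator is designed to establish the rates, and a practical version would be valuable.

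## Appendix A: Proofs for Sections 2 and 4

### A.1 Proof of Lemma 1

Let $\xi$ be a subgradient at $x_0\in K$. Monotonicity gives
$$(\nabla\varphi(x)-a)\cdot(x-x_0)\ge(\xi-a)\cdot(x-x_0).$$
Hence $|\nabla\varphi-a|\ge|\xi-a|/2$ on a cone with vertex $x_0$ that occupies a fixed fraction of $2K$. This proves (a).

The distributional Hessian of $\varphi$ is dominated by the positive measure $\Delta\varphi$. By (a) and the Poincaré inequality,
$$\operatorname{osc}(\nabla\varphi;K')\le Ch^{1-d}\Delta\varphi(2K').$$
The cubes $2K'$ lie in $2K$ and have bounded overlap. Integration against a cutoff gives $\Delta\varphi(2K)\le CH^{d-1}\operatorname{osc}(\nabla\varphi;3K)$. Summing proves (b). ∎

### A.2 Proof of Proposition 1

Write $x\preceq y$ if $x\le b^{-C_0}y$ for large $n$, where $C_0$ depends only on $d$ and $s$. We choose $\gamma_0$ so small that all such factors below are at most $n^{\gamma/4}$.

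Fix $U$. Let $\phi$ be the density of $Z_U$ and $\phi_d$ the standard Gaussian density. On $B$, put
$$F(x)=\phi\big((T_l(x_l))_{l\in U}\big),\qquad\mu_l(dx)=P_l(dx)/\phi_d(T_l(x)).$$
The law of $X_U$ on $B^U$ is $F\prod_l\mu_l$. Both $F$ and the densities of the $\mu_l$ lie between positive constants.

For a cell $A$ at node $l$, let $\mu_A=b^{-d}\mu_l|_A$. Identify an array $Q$ with the measure $\sum Q(A,A')\,\mu_A\otimes\mu_{A'}$. For signed measures $\sigma_l$ on $B\times B$, define
$$\Gamma\big((\sigma_l)_{l\in U}\big)=\int F(x)F(x')\prod_l\sigma_l(dx_l,dx_l').$$
On arrays, this is the population version of $\hat\Gamma$.

Call a cell *flat* if $T_l$ oscillates on it by at most $Cb$. By Lemma 1(b), at least half of the cells are flat for a suitable $C$. The union $Y_l$ of their images is bounded. It has Gaussian measure at least $c$, and hence Lebesgue measure at least $c$.

**Step 1: Cell averages control suprema.** Integrate $F(x)F(x')$ over the variables of some nodes against a signed measure of total variation at most one, carried by copies of $B\times B$. Call the resulting function of the remaining variables $G$. We claim that
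$$\sup|G|\le n^{o(1)}\max\Big|\int G\,\prod_l d\mu_{A_l}d\mu_{A_l'}\Big|+n^{-1},\tag{3}$$
where the maximum is over cells for the remaining variables.

We have $G=\tilde G\circ T$, where $\tilde G$ is entire and $|\tilde G(z)|\le Ce^{C|z|^2}$ for complex $z$. Take a fixed ball containing the range of $T$, and put $m=\lceil5\log n/\log\log n\rceil$. By Cauchy's estimates, the Taylor polynomial $P$ of degree $m$ approximates $\tilde G$ on this ball within $(C/\sqrt m)^m\le n^{-2}$.

Let $\|P\|$ be the supremum over the ball, and let $Y$ be the product of the relevant sets $Y_l$. We use two polynomial inequalities.

- For a measurable subset $Y$ of a convex body $\mathcal B\subset\mathbb R^N$, we have $\sup_{\mathcal B}|P|\le(4N|\mathcal B|/|Y|)^m\sup_Y|P|$ (Brudnyi and Ganzburg, 1973).
- On a ball of radius $r$, we have $|\nabla P|\le m^2\|P\|/r$ (Kellogg, 1928).

The second inequality shows that $P\circ T$ varies by at most $Cbm^2\|P\|$ on a product of flat cells. The first then gives
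$$\|P\|\le C^m\Big(C\max\Big|\int P\circ T\,\prod_l d\mu_{A_l}d\mu_{A_l'}\Big|+Cbm^2\|P\|\Big).$$
Since $C^m=n^{o(1)}$ and $b\asymp n^{-\gamma_0}$, the last term can be absorbed. This proves (3).

**Step 2: Sampling errors.** Put $N=n^2h^d\le n$. The hypothesis gives $N\ge n^{2\gamma}\log p$. Each cube of $\mathcal K_l$ yields a pair with probability of order $(nh^d)^2$. These events are negatively associated, so Chernoff bounds apply (Dubhashi and Ranjan, 1998).

Let $N_l$ be the number of pairs. Summing over the cubes that yield a pair, put
$$\nu_l=\frac1{N_l}\sum_K\frac{\mu_l|_K\otimes\mu_l|_K}{P_l(K)^2}.$$
Its total mass lies in $[c,C]$. With probability at least $1-1/(2np)$, for all $l$,
$$N_l\ge cN,\qquad\int|T_l(x)-T_l(x')|^2\,d\nu_l\le C\Big(\omega+\frac{\log(np)}N\Big)\preceq\varepsilon.\tag{4}$$

Condition on which cube, if any, contains each $X_l^i$. The matched pairs are then independent. The conditional mean of $\hat\nu_l(A,A')$ is $\Gamma$ evaluated with $\nu_l$ at node $l$ and with the specified cells elsewhere.

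Apply Hoeffding's inequality and a union bound over all $U$, $l$ and cells. With probability at least $1-1/(np)$, (4) holds, and all entries of $\hat\pi$ and $\hat\nu_l$ differ from their respective means by $\preceq\varepsilon$. We work on this event.

**Step 3: The arrays imitate matching.** Let $\theta$ range over arrays indexed by the pairs $(A,A')$ in (1), with $\|\theta\|_1\le1$. Let $G_\theta(x_l,x_l')$ be the integral of $F(x)F(x')$ against the corresponding combination of cell measures. By (3),
$$\min_{\|Q\|_1\le1/b}\int G_\theta\,d(\nu_l-Q)=\int G_\theta\,d\nu_l-\frac1b\max_{A_l,A_l'}\Big|\int G_\theta\,d\mu_{A_l}d\mu_{A_l'}\Big|\le\frac Cn.$$
By the minimax theorem, one feasible $Q$ achieves this bound for all $\theta$. Hence the population version of (1) has value at most $C/n$. By Step 2, the population objective at $\hat Q_l$ is $\preceq\varepsilon$.

Apply (3) again, now integrating node $l$ against $\hat Q_l-\nu_l$. This gives
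$$\sup\Big|\int F(x)F(x')\,(\hat Q_l-\nu_l)(dx_l,dx_l')\Big|\preceq\varepsilon,$$
where the supremum is over the other variables. We may therefore replace $\hat Q_l$ by $\nu_l$ one node at a time, because all the other measures have total variation at most $C/b$. For all contrasts,
$$\big|\hat\Gamma(Q_j,Q_k,(\hat Q_l)_{l\in S})-\Gamma(Q_j,Q_k,(\nu_l)_{l\in S})\big|\preceq\varepsilon.\tag{5}$$

**Step 4: The signal.** Let $\Omega=\Sigma_{UU}^{-1}$. For two latent points $z,z'$, put $y=z-z'$ and
$$t=\tfrac12y_j^\top\Omega_{jk}y_k,\qquad t_j=\tfrac12y_j^\top\Omega_{jS}y_S,\qquad t_k=\tfrac12y_k^\top\Omega_{kS}y_S.$$
Then $\phi(z)\phi(z')=We^{-t-t_j-t_k}$. Here $W\in[c,C]$ is unchanged by swapping $z_j$ with $z_j'$, or $z_k$ with $z_k'$. The signed sum produced by the two contrasts is
$$4W(\cosh t\,\sinh t_j\,\sinh t_k-\sinh t\,\cosh t_j\,\cosh t_k).$$
The first term is $O(|y_S|^2)$, so by (4) its integral is $\preceq\varepsilon$. Thus $\hat\tau\preceq\varepsilon$ if $\Omega_{jk}=0$.

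Suppose $\Omega_{jk}\ne0$. Each $Y_l$ is bounded and has measure at least $c$, so it has width at least $c$ in every direction. Choose $z_k,z_k'\in Y_k$ with $|\Omega_{jk}y_k|\ge c\|\Omega_{jk}\|_F$. Then choose $z_j,z_j'\in Y_j$ with $t\ge c\|\Omega_{jk}\|_F$. This bound persists, with a smaller constant, throughout the four flat cells involved. By (5),
$$\hat\tau\ge c\|\Omega_{jk}\|_F-n^{\gamma/4}\varepsilon.$$

If $U$ contains all neighbors of $j$, the Schur complement formula gives $\Omega_{jk}=\Theta_{jk}$. For a non-edge, take $S_0$ to be the neighborhood of $j$. Every $S\supseteq S_0$ then gives $\hat\tau<\lambda$. For an edge and any $S_0$, add to $S_0$ the neighbors of $j$ other than $k$. The resulting set has size at most $2s-1$ and gives $\hat\tau>\lambda$. Hence $\hat E=E$. ∎

### A.3 Proof of Theorem 1

By Lemma 1(a), the Poincaré inequality and (B2),
$$\sum_Kh^d\operatorname{osc}(T_l;K)^2\le Ch^2\sum_K\int_{2K}\|DT_l\|^2\le Ch^2.$$
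Take $h\asymp\min\{n^{-1/d},(\log p/n^2)^{1/(d+4)}\}$ and $\omega=h^2\log n$. Then $\varepsilon\le C\beta_1\log n$. Apply Proposition 1 with $\gamma/2$ in place of $\gamma$. ∎

### A.4 Proof of Theorem 2

Take $h\le H$ with
$$H\asymp\max\{n^{-1/d},(\log p/n)^{1/4}\},\qquad h\asymp\min\{n^{-1/d},(n^{2/d-2}\log p)^{1/(d+2)}\}.$$
Considering the cases $\log p\ge n^{1-4/d}$ and $\log p<n^{1-4/d}$ shows that
$$hH+\sqrt{\log p/(n^2h^d)}\le C\beta_2.$$
We verify the hypotheses of Proposition 1, omitting the node index.

**The duality gap is small.** Put $\operatorname{gap}_\psi(x,z)=\psi(x)+\psi^*(z)-x\cdot z\ge0$. The function
$$\psi_0(x)=\sup_{|z|\le R}\{x\cdot z-\varphi^*(z)\}$$
belongs to $\mathcal F$ after subtracting a constant. Its gap at $(\bar X,Z)$ vanishes when $|X|,|Z|\le R$, and is always at most $CR(R+|Z|)$. By (B3), its expected gap is at most $1/n$.

Convex $1$-Lipschitz functions on the unit cube that vanish at zero have uniform $\eta$-entropy at most $C\eta^{-d/2}$ (Bronshtein, 1976). Apply Dudley's bound and the bounded differences inequality, as in Chizat et al. (2020). With probability at least $1-(np)^{-2}$, the sample means of $\psi(\bar X)$ are uniformly within $n^{o(1)}H^2$ of their expectations. The definition of $\hat\psi$ then gives, for a fresh observation,
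$$\mathbb E\operatorname{gap}_{\hat\psi}(\bar X,T(X))\le n^{o(1)}H^2.\tag{6}$$

**Most cubes are regular.** Fix a dyadic $t\in[H,1]$. Consider the grid cubes of side $t$ in a fixed neighborhood of $B$. By Lemma 1(b), those on which $\nabla\hat\psi$ oscillates by more than $cMt$ have total volume at most $CR/M$.

If $x_K$ is farther than $t$ from all such cubes for every $t$, integration of the gradient gives (2). The irregular cubes therefore have total volume at most $CR\log n/M=o(1)$.

**The true map oscillates little on regular cubes.** Let $K$ be regular, $x\in6K$ and $z=T(x)$. Use the point $x_K+y$, with $y=(z-a_K)/(2M)$, in the definition of $\hat\psi^*(z)$. By (2) and the subgradient inequality at $x_K$,
$$\operatorname{gap}_{\hat\psi}(x,z)\ge\frac{|z-a_K|^2}{4M}-|z-a_K||x-x_K|-MH^2\ge\frac{|z-a_K|^2}{8M}-CMH^2.$$
This is a local form of the usual quadratic growth of the semi-dual (Hütter and Rigollet, 2021), applied here to the estimated potential. With (B1), (6) and Lemma 1(a), it yields
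$$\sum_{K\text{ regular}}H^d\operatorname{osc}(T;3K)^2\le C\sum_{K\text{ regular}}\int_{6K}|T-a_K|^2\le n^{o(1)}H^2.$$
Finally, Lemma 1(b) gives
$$\sum_{K'\subset K}h^d\operatorname{osc}(T;K')^2\le C\frac hH\,H^d\operatorname{osc}(T;3K)^2.$$
Proposition 1 therefore applies with $\omega=n^{\gamma/4}hH$, and with $\gamma/2$ in place of $\gamma$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Proposition 2

Write $g=f-1$ and $\zeta=x_1+ix_2$. Call the functionals in (a) *type I*, and the functionals $f(u)q(w(u))$ with $\deg q\le L$ *type II*. All are polynomials of bounded degree in the derivatives of $\chi$. Let $\mathcal D$ act on type II functionals through $q$, and put $\mathcal D\Phi=0$ for type I.

We first produce the required change with signed measures, and then make those measures positive.

**Step 1: A local source.** We construct a smooth function $r(x)=r_0(|x|)(x_1^2-x_2^2)$ and a finite sum
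$$\sigma\Phi=\sum_ic_i\,\frac d{dt}\Phi(\chi_i+t\eta_i)\Big|_{t=0}.$$
The functions $r,\chi_i,\eta_i$ will be smooth and supported in the unit ball, with
$$\sigma\,g(u)=r(u),\qquad\sigma\prod_{j=1}^kg(u_j)=0\quad(2\le k\le k_0),\qquad\int r\zeta^2=2.\tag{7}$$

Put $\varrho=|x|$ and $Y=(x_1^2-x_2^2)/\varrho^2$. Let $y(\varrho)\in[0,1]$ be smooth, equal to $1$ on $[0,1-\iota]$ and to $0$ on $[1,\infty)$. For $-1/2<\theta<0$, put $\tau=\varrho(1+\theta y)^{1/d}$. Let $\chi_\theta$ be the compactly supported radial function with $x+\nabla\chi_\theta=\tau x/\varrho$. Then
$$g_{\chi_\theta}=\theta\,(y+\varrho y'/d),$$
which is linear in $\theta$.

With $a=2d/(d-1)$, the derivative of $g$ at $\chi_\theta$ in the direction $u(\varrho)Y$ is
$$\varrho^{1-d}\big\{(\tau^{d-1}u')'-a(\tau^{d-1})'u/\varrho\big\}Y.$$
Let $u_\theta$ make this expression vanish, with $u_\theta=\varrho^2$ on $[0,1-\iota]$. For $\varrho\ge1$, we have $u_\theta=\alpha_1(\theta)\varrho^2+\alpha_2(\theta)\varrho^{-d}$.

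In terms of $v=\tau^{d-1}(u'-au/\varrho)$, the equation reads $v'=-a\tau^{d-1}(u/\varrho)'$. Thus $(u,v)$ solves a first-order linear system on $[1-\iota,1]$ whose coefficients are bounded independently of $\iota$. As $\iota\to0$,
$$(u,v)(1)\to\Big(1,\ -\tfrac2{d-1}(1+\theta)^{1-1/d}\Big).$$
The function $(1+\theta)^{1-1/d}$ is not rational, and $(\alpha_1,\alpha_2)$ is a fixed invertible linear image of $(u,v)(1)$. For small $\iota$, the functions $\theta^j\alpha_1$ and $\theta^j\alpha_2$, $0\le j<k_0$, are therefore linearly independent. Choose $\theta_i,c_i$ so that $\sum_ic_i\theta_i^j\alpha_m(\theta_i)$ equals $1$ for $(j,m)=(0,2)$ and $0$ for all the other pairs.

Let $\lambda$ be a radial cutoff equal to $1$ for $\varrho\le2$ and $0$ for $\varrho\ge3$. Take $\chi_i=\chi_{\theta_i}$ and $\eta_i=\lambda u_{\theta_i}Y$. The derivative of $g$ is then $\alpha_1r_1+\alpha_2r_2$, where $r_1$ and $r_2$ are the restrictions of $\Delta(\lambda\varrho^2Y)$ and $\Delta(\lambda\varrho^{-d}Y)$ to $\varrho>1$.

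The product rule gives the first two identities in (7), with $r=r_2$. Green's formula gives $\int r_2\varrho^2Y\ne0$, because the Wronskian of $\varrho^2$ and $\varrho^{-d}$ is nonzero. Rescaling space and $\sigma$ completes the construction.

By angular orthogonality, $r$ is orthogonal to affine functions, and
$$r*\zeta^j=j(j-1)\zeta^{j-2}.\tag{8}$$

**Step 2: Perturbations invisible to $f$.** Let $\sigma_y$ be $\sigma$ translated by $y$. For $\psi\in C_c^\infty$, define
$$\mathcal H[\psi]\Phi=\frac d{dt}\Phi(t\,r*\psi)\Big|_{t=0}-\int\Delta\psi(y)\,\sigma_y\Phi\,dy.$$
The derivative of $g$ at zero is the Laplacian. By (7), $\mathcal H[\psi]$ annihilates every polynomial of degree at most $k_0$ in the values of $g$, including constants.

For a polynomial of bounded degree in one variable, the value at $1$ and the derivative at $0$ are fixed linear combinations of values at arbitrarily small arguments. On our functionals, $\mathcal H[\psi]$ can therefore be represented by a finite signed measure. This measure charges only small multiples of $r*\psi$, and small functions supported within distance one of $\operatorname{supp}\Delta\psi$. We use this representation from now on.

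**Step 3: A signed generator.** A *particle* is a function in $C_c^\infty$ with a tag in $\mathbb R^d$. A *configuration* is a finite multiset of particles, and $\Phi$ is evaluated at their sum. Define
$$\ell_1=4,\qquad D_j=2j(\ell_j+10),\qquad\ell_{j+1}=2D_j+4.$$
A configuration has *order $j$* if it has at most $2j$ particles, each with support of diameter at most $\ell_j$. Orders add under unions. We use only orders up to $M$, and put $D=D_M$.

Given a configuration, let $O$ be the union of its supports and $O^t$ the open $t$-neighborhood of $O$. Let $\psi_0$ be a radial mollifier supported in the open unit ball, and put $\psi_x=\psi_0(\cdot-x)$. For each component $G$ of $O^5$, let $\Pi_G$ be the $L^2(G)$ projection onto harmonic polynomials of degree at most three. Define
$$P\psi=\psi-(1_{O^4}*\psi_0)\sum_G1_G\,(\psi-\Pi_G\psi).$$
This operator has three properties.

1. It fixes harmonic polynomials of degree at most three.
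2. On $O^3$, $P\psi$ is locally such a polynomial. There $\Delta P\psi=0$, and $r*P\psi$ is locally affine near $O$. So every function charged by $\mathcal H[P\psi]$ has zero Hessian on $O$.
3. At order $j$, the components have diameter at most $D_j$. So the functions charged by $\mathcal H[P\psi_x]$ are supported within $D_j+2$ of $x$. Their norms and the total variation of the measure are uniformly bounded.

By Step 2, we may arrange that all particles have derivatives of orders one to three bounded by $\delta/(2M^2)$.

Put $\Psi(x)=-\operatorname{Re}\zeta^6/1440$ for $|x|\le2D+5$, and $\Psi=0$ elsewhere. Let $\mathcal G$ be the signed kernel that adds to the configuration two particles $\xi,\xi'$, tagged $x,x'$, with weight
$$\Psi(x-x')\,\mathcal H[P\psi_x](d\xi)\,\mathcal H[P\psi_{x'}](d\xi')\,dx\,dx'.$$
It raises the order by one, commutes with translations, and has bounded range. We claim that, on configurations of order less than $M$,
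$$\mathcal G\Phi=\mathcal D\Phi\qquad\text{for all }\Phi\text{ of types I and II}.\tag{9}$$

Let $\chi$ be the sum of the configuration, and put
$$\mathcal B(\psi,\psi')=\iint\Phi(\chi+\xi+\xi')\,\mathcal H[P\psi](d\xi)\,\mathcal H[P\psi'](d\xi').$$
This form is continuous and bilinear. It depends on its arguments only on a bounded set, so it extends to polynomials.

If $|x-x'|>2D+5$, then $\mathcal B(\psi_x,\psi_{x'})=0$. Indeed, at each point at most one of the Hessians of $\chi,\xi,\xi'$ is nonzero. Hence
$$g=g_\chi+g_\xi+g_{\xi'},\qquad w=w_\chi+w_\xi+w_{\xi'}.$$
Each term of a type I functional then depends on at least one of $\xi,\xi'$ only through a polynomial in $g$ of degree at most $k_0$. Step 2 annihilates that term. A type II functional involves only one point, so it does not depend on one of $\xi,\xi'$ and is also annihilated.

We may therefore replace $\Psi$ by the untruncated polynomial. Since $\zeta^j*\psi_0=\zeta^j$,
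$$\mathcal G\Phi=-\frac1{1440}\operatorname{Re}\sum_{j=0}^6(-1)^j\binom6j\mathcal B(\zeta^{6-j},\zeta^j).$$
For $j\le3$, we have $P\zeta^j=\zeta^j$ and $\Delta\zeta^j=0$. By (8), $\mathcal H[\zeta^j]$ is differentiation in a constant direction if $j\le2$, which has no effect on $\Phi$. For $j=3$, it is differentiation in the direction $6\zeta$, which translates $w$ and leaves $f$ unchanged. Only the middle term survives, and it equals
$$\tfrac{20\cdot36}{1440}\operatorname{Re}(\partial_{w_1}+i\partial_{w_2})^2\Phi=\mathcal D\Phi.$$
This proves (9).

**Step 4: Positive laws.** Let $\Lambda_1,\dots,\Lambda_M$ be translation-invariant, locally finite measures. Suppose $\Lambda_j$ is carried by nonempty configurations of order $j$ whose supports and tags have bounded diameter. Anchor each configuration at the mean of its tags.

Let $\pi$ be the law of the union of a Poisson collection of configurations with intensity $\sum_j\epsilon^j\Lambda_j$. Regard $\pi$ as a power series modulo $\epsilon^{M+1}$. We claim that $\pi e^{\epsilon\mathcal G}$ has the same form, with $\Lambda_j$ replaced by $\Lambda_j+\Xi_j$. Here $\Xi_j$ is a signed measure with the same invariance, finiteness and support properties as $\Lambda_j$, and depends only on $\Lambda_1,\dots,\Lambda_{j-1}$.

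This follows from the linked-cluster argument of statistical mechanics. Restrict the anchors, and the variable $x$ in $\mathcal G$, to a large window. Work in the algebra of finite signed measures on configurations, with multiplication induced by union. In this algebra, $\log\pi$ is the intensity minus its total mass times the unit. The series $\pi e^{\epsilon\mathcal G}$ has mass one, so its logarithm has mass zero and defines a signed intensity in the same way. In its coefficient of order $j$, the measure $\Lambda_j$ enters only as the summand $\Lambda_j$.

Now give each unit cube of the window its own variable in place of $\epsilon$. If the cubes with nonzero variables split into two sufficiently distant groups, the series factorizes, because $\mathcal G$ has bounded range. Its logarithm then contains no monomial involving both groups. Each coefficient of order $j$ thus involves only cubes within a bounded distance of one another. It follows that $\Xi_j$ has bounded diameter and, away from the boundary, does not depend on the window. It is therefore translation invariant, which proves the claim.

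Next, the vectors $(\int f w^\alpha)_{2\le|\alpha|\le L}$ span the whole space as $\chi$ ranges over small functions supported in the unit ball. Otherwise some nonzero polynomial $q$ without affine part has $\int fq(w)=0$ for all such $\chi$. Scaling $\chi$ shows that the lowest homogeneous part $q_0$ of $q$ satisfies $\int q_0(\nabla\chi)=0$. The Euler–Lagrange equation gives $\operatorname{tr}(D^2q_0(\nabla\chi)D^2\chi)=0$ for all $\chi$. This forces $D^2q_0=0$, a contradiction.

Fix finitely many functions whose vectors form a basis. Define recursively $\Lambda_j=|\Xi_j|$, adding to $\Lambda_1$ all translates of these basis functions with unit intensity. Both $\Lambda_j$ and $\Lambda_j+\Xi_j$ are nonnegative. They define two stationary Poisson fields $\chi^0$ and $\chi^1$.

The moments of these fields are polynomials in $\epsilon$, with coefficients bounded uniformly in the evaluation points. By (9),
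$$\mathbb E^1\Phi=\mathbb E^0e^{\epsilon\mathcal D}\Phi+O(\epsilon^{M+1}).\tag{10}$$

**Step 5: Adjusting moments and bounding derivatives.** Every $\chi\in C_c^\infty$ satisfies $\int g=0$ and $\int fw=0$. For small $\chi$, both follow from the substitution $z=x+\nabla\chi(x)$, under which $w$ is the gradient in $z$ of a compactly supported function. The general case follows because both expressions are polynomial in $\chi$. Averaging over large windows shows that all our Poisson fields have $\mathbb Ef=1$ and $\mathbb E[fw]=0$. So (b) holds exactly in degrees zero and one.

By (10), the remaining moments $\mathbb E^1[fw^\alpha]$ are within $C(\epsilon^{M+1}+\|A-I\|)$ of the values that would make (b) exact. Vary the intensities of the basis functions in $\chi^1$, each of which is at least $\epsilon$. The Jacobian of the moment vector is a fixed invertible matrix plus $O(\epsilon)$. By the inverse function theorem, a change of size $C(\epsilon^{M+1}+\|A-I\|)\le\epsilon$ makes (b) exact. Other moments change by the same order, so (a) holds.

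Finally, let all supports lie within distance $R_1$ of their anchors. Delete every Poisson configuration that has more than $M$ anchors, including its own, within distance $2R_1$ of its anchor. At most $M$ configurations then contribute at any point, which gives the derivative bounds. The deletion affects $\Phi$ only if at least $M+1$ anchors lie within $3R_1$ of an evaluation point. It therefore changes expectations by $O(\epsilon^{M+1})$. The resulting fields are stationary and have dependence range at most $6R_1$. ∎

### B.2 Proof of Theorem 3

Split the nodes into $J=\lfloor p/3\rfloor$ independent triples, leaving any remaining nodes isolated. Under $\mathbb P_0$, each triple follows a null prior. Under $\mathbb P_j$, triple $j$ instead follows an alternative prior with a different graph. Let $\mathcal L$ be the likelihood ratio for the first triple, and let $e$ be the worst-case error of an estimator. Changing measure and averaging over $j$ gives
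$$1-e\le\mathbb P_1(\mathcal L>p^{1/4})+p^{1/4}e/J\le\mathbb P_1(\mathcal L>p^{1/4})+2e.$$
It suffices to show that $\mathbb P_1(\mathcal L>p^{1/4})\le1/8$.

If $\log p>n^{1-4/d}$, the first term of $\beta_1$ dominates. Use identity maps and an empty null graph. For the alternative, give two coordinates at different nodes correlation $c\sqrt{\log p/n}$. The mean and variance of $\log\mathcal L$ are at most $Cc^2\log p$. Chebyshev's inequality completes this case for small $c$.

Now suppose $\log p\le n^{1-4/d}$, so that $d\ge5$. Put
$$\epsilon=n^{-\gamma/4},\qquad h=n^{-\gamma/4}(\log p/n^2)^{1/(d+4)},\qquad v=\epsilon h^2.$$
Then $nh^d\le n^{-\gamma d/4}$. Choose fixed $k_0,L,M$ so that $n(nh^d)^{k_0}\to0$ and $h^{L+1},\epsilon^{M+1}\le n^{-2}$.

**The two priors.** Take $X_1=Z_1$ and $X_2=Z_2$. Let $\Sigma^0$ have identity diagonal blocks and
$$\Sigma^0_{13}=\Sigma^0_{23}=a\,e_1e_1^\top,\qquad\Sigma^0_{12}=a^2e_1e_1^\top,$$
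where $a>0$ is a small constant. Its graph is the path $1-3-2$.

Let $\phi_v(x,y)$ be the centered Gaussian density obtained by replacing the third diagonal block by $I-v\operatorname{diag}(1,-1,0,\dots,0)$. Here $x$ is the third node and $y$ comprises the other two. Let $A$ be the positive diagonal matrix for which $A^{-4}$ equals this block. Take $\chi^0,\chi^1$ from Proposition 2, with a sufficiently small derivative bound.

- Under the null, $Z\sim N(0,\Sigma^0)$ and $T_3=\nabla\{\frac12|x|^2+h^2\chi^0(x/h)\}$.
- Under the alternative, $(A^{-2}Z_3,Z_1,Z_2)$ has density $\phi_v$, and $T_3=\nabla\{\frac12|Ax|^2+h^2\chi^1(Ax/h)\}$.

In both cases $Z_3$ is standard Gaussian and $T_3$ satisfies the required bounds. Under the alternative, the conditional covariance of $Z_1$ and $Z_2$ given $Z_3$ is $-a^2v(1-v)^{-1}e_1e_1^\top$. The graph is thus a triangle, and its weakest edge has strength at least $cv\ge n^{-\gamma}\beta_1$.

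Given the random function, the two densities of an observation $o=(x,y)$ are
$$f(x/h)\,\phi_0\big(x+hw(x/h),y\big),\qquad f(Ax/h)\,\phi_v\big(x+hA^{-1}w(Ax/h),y\big).$$
Let $m_i(o_1,\dots,o_k)$ be the prior expectation of the product of these densities. When $k\le k_0$ and all $|o_t|\le\log n$, both $m_i$ are comparable to $\prod_t\phi_0(o_t)$.

**Single observations.** Let $q_0(z)$ be the Taylor polynomial of degree $L$ of $\phi_0(x+hz,y)$. Since $\partial_v\phi_v=-\mathcal D\phi_v$, the expansion of $\phi_{\epsilon h^2}(x+hz,y)$ through order $h^L$ is $q=e^{-\epsilon\mathcal D}q_0$. The coefficients of $q$ are $O(\phi_0(o))$. For bounded $z$, both remainders are $O(h^{L+1}\log^{L+1}n)\,\phi_0(o)$. Proposition 2(b) gives
$$|m_1(o)/m_0(o)-1|\le n^{-3/2}\qquad(|o|\le\log n).\tag{11}$$

**Clusters.** Join two observations if their $x$-coordinates are within $2Rh$. Consider a connected cluster of size $2\le k\le k_0$ with all $|o_t|\le\log n$.

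By stationarity and the third-derivative bounds, replacing the evaluation points $Ax_t/h$ by $x_t/h$ costs $O(\|A-I\|)=O(h^2)$. Expand the Gaussian densities to first order in $h$. The resulting terms are type I functionals, and the relative remainder is $O(h^2\log^2n)$. Proposition 2(a) gives
$$|\log(m_1/m_0)|\le h^2\log^3n.\tag{12}$$

**The full sample.** Let the sample size be Poisson with mean $2n$, which changes the error by $o(1)$. By the finite range of dependence, $\mathcal L$ is the product of $m_1/m_0$ over connected components.

Let $\mathcal E$ be the event that there are at most $3n$ observations, that all have norm at most $\log n$, and that no component has more than $k_0$ members. The density of $X_3$ is bounded. Counting spanning trees therefore bounds the probability of a larger component by $Cn(Cnh^d)^{k_0}$. So $\mathcal E$ has probability tending to one under both priors.

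Let $W$ be the sum of $\log(m_1/m_0)$ over the components covered by (12). By (11), $\log\mathcal L=W+o(1)$ on $\mathcal E$.

Write $W=\sum_KW_K$, assigning each component to the grid cube of side $h$ that contains its lexicographically first $x$-coordinate. We may take $R\ge\sqrt d$, so each cube receives at most one component. Counting close pairs gives
$$|W_K|\le h^2\log^3n,\qquad\sum_K\mathbb P_1(W_K\ne0)\le Cn^2h^d.$$
Each $W_K$ depends only on observations within distance $Ch$ of $K$. These variables thus split into a bounded number of families, each consisting of independent variables. Hölder's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give
$$\log\mathbb E_1e^{-(W-\mathbb E_1W)}\le CV,\qquad\operatorname{Var}_1W\le CV,$$
where $V=n^2h^{d+4}\log^6n=o(\log p)$.

On the other hand,
$$\mathbb E_1e^{-W}\ge(1-o(1))\,\mathbb E_1[\mathcal L^{-1}1_{\mathcal E}]=(1-o(1))\,\mathbb P_0(\mathcal E).$$
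Hence $\mathbb E_1W\le CV+o(1)$. Chebyshev's inequality now yields $\mathbb P_1(\mathcal L>p^{1/4})\to0$. ∎

### B.3 Proof of Proposition 3

Use $\Sigma^0$ from Section B.2, with $X_1=Z_1$, $X_2=Z_2$ and $X_3=\nabla\psi(Z_3)$, where
$$\psi(z)=\tfrac12\sum_{i\ge2}z_i^2+\eta\big\{\tfrac12z_1^2+u(z_1)\xi(z_2)\big\}.$$
Here $u,\xi\in C_c^\infty(\mathbb R)$ and $\|u''\|_\infty\|\xi\|_\infty<1/2$. For small $\eta$, the function $\psi$ is strongly convex and (B3) holds.

Divide the first coordinate of $X_3$ by $\eta$. As $\eta\to0$, the resulting map converges in $C^1$ to the diffeomorphism
$$z\mapsto\big(z_1+u'(z_1)\xi(z_2),\,z_2,\dots,z_d\big).$$
The laws of the data therefore converge in total variation.

Fix $n$. Let $\xi$ take independent $N(0,1)$ values on finitely many short intervals that carry almost all the Gaussian mass, and interpolate smoothly between them. Discard an event of arbitrarily small probability on which these values are large. Choose $u$ with $u'=1$ on a large interval and with $u''$ small enough for all remaining $\xi$. One small $\eta$ then works for all of them.

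With probability arbitrarily close to one, the $n$ observations use distinct intervals and lie where $u'=1$. The mixture is then arbitrarily close to a Gaussian sample in which the first coordinate of $Z_3$ receives independent $N(0,1)$ noise.

After restoring the factor $\eta$, this Gaussian law is a CMC-GGM with diagonal linear maps. The conditional covariance of its first two nodes is $(a^2/2)e_1e_1^\top$. Its graph is a triangle with edge strengths bounded below, whereas every model in the mixture has the path graph. The two-point testing bound gives worst-case error at least $1/2$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bresler, G., Mossel, E. and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.* 42.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.

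Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in n variables. *Math. USSR Izv.* 7.

Bryan, J. G., Niles-Weed, J. and Hoff, P. D. (2022). The multirank likelihood for semiparametric canonical correlation analysis. arXiv:2112.07465.

Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X. and Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS* 33.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms* 13.

Fan, Y. and Henry, M. (2023). Vector copulas. *J. Econometrics* 234.

González-Sanz, A., Mordant, G. and Sheng, S. (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49.

Kellogg, O. D. (1928). On bounded polynomials in several variables. *Math. Z.* 27.

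Kolar, M., Liu, H. and Xing, E. P. (2014). Graph estimation from multi-attribute data. *J. Mach. Learn. Res.* 15.

Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* 40.

Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* 10.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

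Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *Proc. IEEE ISIT*.

Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Ann. Statist.* 40.

Zhang, Q., Li, B. and Xue, L. (2024). A copula graphical model for multi-attribute data using optimal transport. arXiv:2404.06735.
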